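# Self-Correction with an Imperfect Critic Needs Dense Attention or Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that corrects itself must turn a critic's ranking of $N$ attempts into a better answer. Wang et al. (2024) gave a construction with $N-1$ blocks and argued that softmax attention and depth are essential. We prove unconditional lower bounds in their setting: real rewards, no mask and no positional encoding. The bounds cover every mixture of average-hard, top-$K$ and linear attention, with exact real arithmetic and feed-forward networks of any size.

Suppose there are only two candidate answers. With a perfect critic, one such layer finds the right one. If the critic may misplace 1% of the attempts, then $\Omega(\log N/\log\log N)$ layers are needed, even with width $N^{0.99}$ and polylogarithmic $K$. Two dense softmax layers still suffice.

We also determine the depth of every rank-weighted update. At bounded width and $K$, selecting the $k$-th best response, $k\le N/2$, takes $(1+o(1))\log_3k$ layers, and a Plackett–Luce gradient step takes $(1+o(1))\log_3N$. With the query-independent heads of the original construction, that step takes $\Theta(N)$ layers. The main tool is a locality theorem for attention on ranked data.

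## 1 Introduction

> "*He took hold of the two ends, and used the middle.*" — Doctrine of the Mean

Wang et al. [1] model self-correction as *in-context alignment*. A transformer reads its earlier responses together with a critic's rewards, and takes a gradient step on a ranking loss. From their construction and from ablations, they argue that self-correction depends on the quality of the critic, on softmax attention and on depth. Their reason for depth is that attention picks out only extreme rewards, so a ranking has to be read one token at a time.

A construction cannot show that an ingredient is necessary, and the usual lower-bound methods do not apply here. An averaging head can count, one real number can encode the whole context, and an unmasked transformer communicates in all directions over many layers.

We prove that the intuition is correct, with an exact rate, for attention that selects or pools tokens. On suitable rewards, $L$ such layers see only about $3^L$ places into a ranking from either end. A perfect critic puts the right answer at the top, so this does no harm. A slightly imperfect critic can make both ends uninformative, and a shallow network then cannot tell which answer the critic overwhelmingly prefers.

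For the gradient step of [1], at bounded width, the results are as follows.

| Attention | Least depth |
|---|---|
| Linear, or query-independent as in [1] | $\Theta(N)$ |
| Average-hard and top-$K$ ($K$ bounded), with or without linear heads | $(1+o(1))\log_3N$ |
| Dense softmax | at most $2$ |

The upper bounds are short constructions. Our contribution is the lower bounds.

## 2 Formulation

### 2.1 Self-correction from Ranked Feedback

All attempts share one unit-norm query $x$, which we omit from the tokens. A *context* consists of $N\ge2$ tokens $(y_i,r_i)$, with responses $y_i$ in the unit ball of $\mathbb R^d$ and distinct rewards $r_i\in[-1,0]$. Write $y_{(1)},\dots,y_{(N)}$ for the responses from worst to best.

**Plackett–Luce step.** Take the current prediction $Wx$ as the origin. A gradient step of size $\eta$ on the Plackett–Luce (PL) loss of [1] moves the prediction by $2\eta G$, where
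$$
G=\sum_{i}(y_i-\mu_i),\qquad 
\mu_i=\frac{\sum_{j:\,r_j\le r_i}\omega_jy_j}{\sum_{j:\,r_j\le r_i}\omega_j},\qquad \omega_j=e^{-\|y_j\|^2}.
$$

**Rank rules.** A *rank rule* is a map $\sum_ja_jy_{(j)}$ with fixed real weights that are not all equal. Its *reach* is
$$\kappa=\max\{\min(j,N-j):a_j\ne a_{j+1}\}.$$
Best-of-$N$ has reach $1$. For $k\le N/2$, selecting the $k$-th best and averaging the $k$ best both have reach $k$. On unit-norm responses, $G$ is the rank rule with
$$
a_j=1-\sum_{i=j}^N\frac1i,\qquad a_{j+1}-a_j=\frac1j,\tag{1}
$$
so its reach is $\lfloor N/2\rfloor$.

### 2.2 Theoretical Setup

**Tokenwise maps.** Fix an o-minimal expansion $\mathcal R$ of the real exponential field. Call a map *tame* if it is definable in $\mathcal R$ with real parameters. By [2, 3], we may take this to include every finite program built from arithmetic, comparisons, $\exp$, $\log$ and $\operatorname{erf}$. Thus ReLU, GELU and gated networks of any size are tame, as are normalization and expert routing.

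**Selective attention.** A head has tame query, key and value maps, and scores $s_{ij}=\langle q(h_i),k(h_j)\rangle$. A *$K$-selective head* returns to token $i$ the $K$ largest distinct scores in row $i$. With each score it returns the sum of $v(h_j)$ over all tokens attaining it. Missing entries are zero.

A *layer* applies several heads, and then a tame map to each token's state and head outputs. The *width* $D$ bounds the total value dimension of the heads in a layer. The dimensions of states, queries and keys are unrestricted.

A constant value coordinate counts ties. So this model includes average-hard attention, and top-$K$ softmax attention with ties treated symmetrically.

A head is *global* if $K=1$ and its scores do not depend on $i$. With zero scores, a global head sums any tame feature over the context. Global heads therefore include query-independent softmax attention and linear attention, for which $D$ is the size of the summed state.

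**Implementation.** An *architecture* is a tame embedding, $L\ge1$ layers and a tame readout, all jointly tame in a finite weight vector $\theta$. It may depend arbitrarily on $N$. As in the main setting of [1], it has no mask and no positional encoding.

The architecture *implements* a target if, for every $\varepsilon>0$, some $\theta$ makes every token output the target within $\varepsilon$ on all admissible contexts whose rewards are pairwise at least $\varepsilon$ apart. This is the sense in which [1] implements $G$, by sending weights to infinity.

Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

## 3 Main Results

### 3.1 A Simple Case: Two Candidate Answers

Let $0\le\delta\le1/100$. In the *two-answer task with critic error $\delta$*, all responses lie in $\{-1,+1\}$ and each answer occurs at least $N/3$ times. There is an answer $y^*$ such that, after deleting at most $\delta N$ tokens, every copy of $y^*$ outranks every copy of $-y^*$. This answer is unique, and it is the target.

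For $\delta=0$, one hard head solves the task by returning the best response. With dense attention, critic errors cost at most one more layer.

**Proposition 3.1.** *Two single-head softmax layers of width $O(d)$, with tame tokenwise maps, implement $G$. In the two-answer task, $y^*G\ge0.07N$.*

Selective attention behaves differently.

**Theorem 3.2.** *Let $0<\delta\le1/100$. If a $K$-selective architecture of depth $L$ and width $D$ implements the two-answer task with critic error $\delta$, then*
$$N\le D\,(CKL/\delta)^{12L}.$$
*In particular, for fixed $\delta$, $D\le N^{0.99}$ and $K\le(\log N)^{O(1)}$, the depth is $\Omega(\log N/\log\log N)$.*

The theorem concerns only the final answer. It applies to every in-context algorithm, whether or not that algorithm resembles gradient descent.

### 3.2 Extension to All Rank Rules

For a prescribed update we obtain the leading constant.

**Theorem 3.3.** *If a $K$-selective architecture of depth $L$ and width $D$ implements a rank rule of reach $\kappa$, then*
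$$\kappa\le C\,DKL\,3^L.$$
*Conversely, $\lceil\log_3\kappa\rceil+2$ average-hard layers of width $O(d)$ implement the rule. Moreover:*

1. *For the PL step with $d\ge2$, the lower bound holds with $\kappa=\lfloor N/2\rfloor$, and $\lceil\log_3N\rceil+2$ layers suffice.*
2. *For the task in which each token reports whether it is among the $k$ best, the lower bound holds with $\kappa=\min(k,N-k)$.*

Thus for fixed $d$, $D\ge Cd$ and $DK\le\kappa^{o(1)}$, the least depth is $(1+o(1))\log_3\kappa$. The PL lower bound holds even for exact rewards $r_i=-\|y_i-y^*\|^2$.

The heads that compute the gradient in [1] have query-independent scores. For such heads, linear depth is optimal.

**Theorem 3.4.** *If an architecture with only global heads implements $G$, then $4DL\ge\lfloor N/2\rfloor$. Depth $N-1$ and width $O(d)$ suffice.*

**A roadmap to the lower bounds.** We choose rewards on such widely separated scales that tame maps cannot distinguish one increasing tuple from another. A selective head can then attend only to near neighbours in the ranking, to tokens near its ends, or to a whole class of tied tokens.

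The last case is the obstacle, because a sum over a class depends on every reward in it. We prove an absorption lemma: changes to rewards in the middle can be cancelled *exactly*, in all such sums at once, by changes near the ends. This gives the locality theorem (Theorem B.5). For Theorem 3.2, we then build two rankings that prefer opposite answers but look the same locally and near the ends. All proofs are in Appendix B.

The results clarify three points raised in [1].

1. **Critic quality affects which architectures work.** Any fixed positive error rate turns a one-layer problem into one that needs unbounded selective depth.
2. **Softmax contributes more than selection.** Its dense weights can average over everything below a token's own reward. Hard selection and pooling need logarithmic depth to reproduce this.
3. **Larger feed-forward networks do not replace depth.** Their size does not enter the bounds, and neither does the key dimension.

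**Relation to Previous Theoretical Analyses.**

- **Necessity vs. construction.** The theorems of [1] are upper bounds. Yang et al. [4] simulate average-hard attention with softmax. Our results give an unbounded depth cost in the reverse direction, in the present setting.
- **Many layers vs. one.** Kozachinskiy [5] treats one layer with infinite precision. Ye et al. [6] prove a hierarchy for linear–full hybrids and a one-layer lower bound for sparse attention. We treat many sparse and linear layers together.
- **Assumptions.** The logarithmic depth bounds of [7] are conditional, and the bounds of [8] use a causal mask and finite precision. Dooley et al. [9] bound what real-valued softmax transformers of fixed size can express. Those works cover dense softmax. Ours separate it from selective attention on an explicit task, with unrestricted feed-forward size.

## 4 Conclusion

In the model of [1], tolerating an imperfect critic at sublinear polynomial width requires attention beyond sparse selection and pooling, or depth that grows with the number of attempts. For rank rules, the depth is determined to first order by how far the rule reaches into the ranking.

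These are worst-case results about expressivity, and we report no experiments. Two features of the model matter.

- **Real rewards.** The hard contexts have very small reward gaps, and the proof gives no explicit bound on them. Small gaps are unavoidable: for a fixed gap $\varepsilon$, $O(\log(1/\varepsilon))$ heads compute all ranks by counting matches of binary prefixes. The dense construction also uses large weights when gaps are small.
- **No positions.** Given indices, each token could find the index of its successor. One sum could then encode the whole ranking, and a lookup table could decode it. An extension to positional encodings must therefore limit precision or feed-forward size.

For the two-answer task, a factor $\log\log N$ remains between our bounds.

# Appendix

## A Additional Related Work

**Indistinguishable inputs.** Restricting numerical inputs until only their order is visible is a classical method in parallel and distributed computing [10, 11]. Its o-minimal form is due to database theory [12]. The new step here is to handle repeated real-valued sums over the whole input.

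**Hard rankings.** The words used for Theorem 3.2 follow Oxtoby's idea of sequences in which all patterns recur periodically although letter frequencies do not settle [13].

**Pointer jumping and communication.** The upper bound in Theorem 3.3 is pointer jumping, used for transformers in [7]. A reach of $3^L$ also appears for graph connectivity in [14]. Theorem 3.4 uses the rectangle property of communication protocols.

## B Proofs

### B.1 Chains and Quiet Intervals

Name every real number by a constant, and let $\mathbb U$ be a sufficiently saturated and homogeneous elementary extension of $\mathcal R$. Tame maps extend to $\mathbb U$, and first-order statements keep their truth values.

Two tuples have the same *type over* $A$ if they satisfy the same formulas with parameters in $A$. For countable $A$, an automorphism fixing $A$ then sends one to the other. An infinite sequence is *indiscernible over* $A$ if, for each $n$, its increasing $n$-tuples have the same type over $A$. Sequences are *mutually indiscernible* if each is indiscernible over $A$ and the others.

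We use three published facts.

- **(F1) Definable choice [15].** A tame family of nonempty sets has a tame choice function.
- **(F2) Uniform growth [16].** For tame $f:\mathbb R^{n}\times\mathbb R\to\mathbb R$, there are tame $g,\rho$ with $|f(x,s)|<g(s)$ whenever $s>\rho(x)$.
- **(F3) Dp-rank [17, 18].** If $m+1$ sequences are mutually indiscernible over $A$ and $S\in\mathbb U^m$, then one of them is indiscernible over $A$ together with $S$.

Write $a\ll b$ if $a$ exceeds every real number and $g(a)<b$ for every tame $g:\mathbb R\to\mathbb R$. Automorphisms preserve this relation. Since tame functions are eventually monotone, $\mathbb R<a'\le a\ll b\le b'$ implies $a'\ll b'$.

A *chain* is a tuple $t_1\ll\dots\ll t_n$ with $t_1>\mathbb R$. Chains of every length exist by saturation. Put $\langle a,b\rangle=\{x:a\ll x\ll b\}$.

**Lemma B.1.**

1. *All chains of a given length have the same type.*
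2. *If $a\ll b$, then $\langle a,b\rangle$ is nonempty.*
3. *Two chains of equal length in $\langle a,b\rangle$ can be joined by changing one entry at a time, through chains in $\langle a,b\rangle$.*

*Proof.* (1) We claim that $t_{n+1}>f(t_1,\dots,t_n)$ for every tame $f$. This holds by definition for $n\le1$. For larger $n$, take $g,\rho$ from (F2). By induction $t_n>\rho(t_1,\dots,t_{n-1})$, so $f(t_1,\dots,t_n)<g(t_n)<t_{n+1}$.

By o-minimality, each formula has constant truth value once its last variable exceeds a tame function of the others. Hence the type of $(t_1,\dots,t_n)$ determines that of $(t_1,\dots,t_{n+1})$.

(2) An automorphism sends the endpoints of a chain of length three to $a,b$.

(3) Choose a third chain in the interval, above both. Move either chain to it, starting with the largest entry. ∎

Call $\langle a,b\rangle$ *quiet over* $A$ if, for each $n$, all chains of length $n$ in it have the same type over $A$. By Lemma B.1, the interval between consecutive entries of a chain is quiet over that chain, and hence over any tame function of it.

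### B.2 Inputs and Summaries

From now on, tokens are indexed by increasing reward. The *offset* of position $j$ is $o(j)=\min(j,N+1-j)$.

We use two families $\mathcal U$ of binary words of length $N$. The *constant family* is $\{0^N\}$. For the *substitution family*, fix integers $b>6$ and $\nu\ge1$, and let
$$\zeta(a)=00110\;a^{\,b-6}\;0\qquad(a\in\{0,1\}).$$
This family consists of the length-$N$ prefixes of concatenations of $X_0=\zeta^\nu(0)$ and $X_1=\zeta^\nu(1)$.

A *pattern* of radius $R$ is a subword of length $2R+1$ of a word in $\mathcal U$. We locate a pattern by its centre. Call $\pi$ a *period for $R$* if each pattern of radius at most $2R$ has a residue class modulo $\pi$ with the following property: in every word of $\mathcal U$, the pattern occurs at every position of that class where it fits. When $N\ge4R+\pi$, there are then at most $\pi$ patterns of radius $R$.

The constant family has period $1$.

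**Lemma B.2.** *If $R\ge1$ and $4R+1\le b^{\nu-1}$, the substitution family has a period $\pi$ for $R$ with $4R+1\le\pi\le\min(4b^2R,b^\nu)$.*

*Proof.* Let $s$ be least with $b^s\ge4R+1$, and put $\pi=b^{s+1}$. A pattern of radius at most $2R$ lies in $\zeta^s(aa')$ for some letters $a,a'$. All four pairs occur in $00110$. So the pattern occurs at a fixed place in the common prefix of $\zeta^{s+1}(0)$ and $\zeta^{s+1}(1)$. Since $s+1\le\nu$, every word in the family is a prefix of a concatenation of these two words. ∎

Fix an architecture that implements one of our targets. Correctness with $\varepsilon=1/s$ is a first-order condition on $(s,\theta)$. By (F1), there is a tame choice $\theta(s)$ of correct weights.

An *input* is a pair $(u,t)$, with $u\in\mathcal U$ and $t$ a chain of length $N$. We run the architecture in $\mathbb U$ with weights $\theta(t_N)$ on the tokens
$$y_j=Y(u_j,t_j),\qquad r_j=-1/t_j,$$
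where the tame map $Y$ is chosen later. All reward gaps exceed $1/t_N$. On admissible inputs, the output is therefore correct within $1/t_N$.

The *window* $W_j$ of radius $R$ lists the pairs $(u_i,t_i)$ with $|i-j|\le R$. Entries outside $[N]$ are read as zero. A *summary of order $(E,R,m)$* is a map $c(u,t)$ that lists:

- the *end data* $\partial=((u_j,t_j):o(j)\le E)$;
- scalars $z_1,\dots,z_m$ given recursively by
$$z_l=\sum_{j:\,o(j)>E_l}f_l(W_j;\partial,z_1,\dots,z_{l-1}),$$
where $f_l$ is tame and $E_l\le E$.

The summary has *margin* $B$, with $E\le B<N/2$, if $\langle t_B,t_{N+1-B}\rangle$ is quiet over $c(u,t)$ for every input. Any larger number below $N/2$ is then also a margin.

An *extension* of $c$ is obtained by increasing $E$ and appending sums whose summands take parameters only from $c$. We count $c$ as an extension of itself.

To *freeze* a summary at an input is to fix the parameters of every $f_l$ at their values on that input. Induction on $l$ gives the following principle.

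> **Freezing.** If a second input has the same end data and gives the same values to the frozen sums, then it has the same summary.

### B.3 Absorption

Let $Z$ be quiet over a finite set $A$. Let $f$ be an $A$-definable map from windows of radius $R\ge1$ to $\mathbb U^m$.

A *block* is a pattern of radius $2R$ together with a chain $w=(w_{-2R},\dots,w_{2R})$ in $Z$. Let $\phi(w)$ be the sum of $f$ over its $2R+1$ windows. A *move* replaces the centre $w_0$ by any element of $\langle w_{-1},w_1\rangle$. Its *effect* is the change in $\phi$. Reversing a move negates its effect.

Blocks or windows are *successive* if their chains concatenate to a chain.

**Lemma B.3 (absorption).** *Take $2m+1$ successive blocks with the same pattern. For any move in the middle block, there are moves in the other blocks that make the total effect zero.*

*Proof.* First take any $m+1$ successive blocks $w^0,\dots,w^m$ with this pattern, and put $S=\sum_l\phi(w^l)$. Let $A'$ consist of $A$ and all noncentral entries.

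In $\langle w^l_{-1},w^l_1\rangle$, choose a $\ll$-increasing sequence $I_l$ that is indexed by $\mathbb Z$ and passes through $w^l_0$. Quietness makes these sequences mutually indiscernible over $A'$. By (F3), some $I_l$ is indiscernible over $A'$ and $S$.

An automorphism fixing $A'$ and $S$ therefore sends $w^l_0$ to the next element of $I_l$. It acts on every other block as a move. The effects sum to zero because $S$ is fixed. The same holds for the previous element of $I_l$.

Now consider a move $w_0\to x$ in the given middle block, with $w_0\ll x$ or $x\ll w_0$. Take $l$ blocks on its left and $m-l$ on its right. These $m+1$ blocks, together with $x$, form a chain in $Z$ of the same shape as one just considered. An automorphism fixing $A$ carries that configuration to this one, and carries the cancelling moves along.

For general $x$, move in two steps through an element of $\langle\max(w_0,x),w_1\rangle$. ∎

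Let $c$ have margin $B$, and let $c'$ be an extension of order $(E,R,m)$. Let $\pi$ be a period for $R$, let $e\ge\max(B,E)$, and put $T=m(4R+\pi)$. The *reservoir at $e$* consists of the positions with offset in $(e,e+T]$. Each of its two halves contains $m$ disjoint blocks with any prescribed pattern.

Freeze $c'$ at an input $(u,t)$. The frozen summands are definable over $A=c(u,t)$, and $Z=\langle t_B,t_{N+1-B}\rangle$ is quiet over $A$. A move whose block has offsets above $e$ changes the vector of frozen sums by exactly its effect. Repeated use of Lemma B.3 gives:

> **(∗)** Any finite sum of effects of moves, with chains in $\langle t_{e+T},t_{N+1-e-T}\rangle$, can be cancelled by moves in blocks contained in the reservoir.

The blocks whose effects are cancelled need not be part of the input.

**Lemma B.4 (rewriting).** *In this setting, put $e'=e+T+2R$ and suppose $N>2(e'+1)$. If a chain $t'$ agrees with $t$ at offsets at most $e'$, it can be altered within the reservoir so that $c'(u,t')=c'(u,t)$. Consequently, $c'$ has margin $e'+1$.*

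*Proof.* Join $t$ to $t'$ by moves at offsets above $e'$, using Lemma B.1. Cancel their effects by (∗), and apply freezing.

For the second assertion, choose $t'$ with all entries of offset above $e'$ in $\langle t_{e'},t_{e'+1}\rangle$, and alter it as above. The interval $\langle t_{e'+1},t_{N-e'}\rangle$ lies between two consecutive entries of $t'$. It is therefore quiet over $c'(u,t')=c'(u,t)$. ∎

### B.4 The Locality Theorem

Start with $R_0=1$, $m_0=0$ and $B_0=2$. For the constant family, put $\pi_\ell=1$ and $\Lambda_\ell=K$. For the substitution family, take the period $\pi_\ell$ for $R_\ell$ from Lemma B.2, assuming that lemma applies, and put $\Lambda_\ell=2R_\ell+K\pi_\ell$. Define
$$
\begin{aligned}
R_{\ell+1}&=3R_\ell+\Lambda_\ell,\qquad m_{\ell+1}=m_\ell+D\pi_\ell,\\
B_{\ell+1}&=B_\ell+2\Lambda_\ell+20\,m_{\ell+1}(R_\ell+\pi_\ell).
\end{aligned}\tag{2}
$$

**Theorem B.5 (locality).** *Suppose $N>2B_\ell$. There are a summary $c$ of order $(E,R_\ell,m_\ell)$, with $E>R_\ell$ and margin $B_\ell$, and tame maps $F_i$ such that, on every input, the states after $\ell$ layers are*
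$$h_i=F_i(W_i;c).$$
*The map $F_i$ is the same for all $i$ with $o(i)>E$. In particular, $c$ determines the state of token $1$.*

*Proof.* For $\ell=0$, take $E=2$ and no sums. The weights are determined by $t_N$, which belongs to the end data.

For the induction step, drop the subscript $\ell$ and put
$$
\begin{gathered}
m'=m+D\pi,\qquad Q=m'(4R+\pi)+2R+1,\\
M_1=B+2R+Q,\qquad M_2=M_1+R+\Lambda.
\end{gathered}
$$
Let $c_1$ be $c$ with its end data extended to offset $B+2R$. By Lemma B.4, it has margin $M_1$. Write
$$Z=\langle t_B,t_{N+1-B}\rangle,\qquad Z_1=\langle t_{M_1},t_{N+1-M_1}\rangle.$$
Call $j$ *remote from* $i$ if $o(j)>M_2$ and $|j-i|>2R+\Lambda$.

**Claim.** *Fix a head, a token $i$ and a pattern $P$ of radius $R$. Either all remote tokens with pattern $P$ have the same score in row $i$, or none of them has one of the $K$ largest distinct scores.*

The key of a token with pattern $P$ and offset above $E$ is $k_P(w)$, where $w$ is the chain of its window and $k_P$ is definable over $c$. Put $s(w)=\langle q(h_i),k_P(w)\rangle$.

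If $o(i)\le B+R$, the query is definable over $c_1$, and we let $J=Z_1$. Otherwise $W_i$ lies in $Z$, and we let $J$ be either $\langle t_B,t_{i-R}\rangle$ or $\langle t_{i+R},t_{N+1-B}\rangle$.

In each case, $J\subseteq Z$ is quiet over $c$ and the query. For each remote $j$, one such $J$ contains the windows of all positions within $\Lambda$ of $j$. By quietness, the sign $\chi_J$ of $s(w')-s(w)$ is the same for all successive $w,w'$ in $J$.

*Case 1: some $\chi_J$ is zero.* Let $n$ be the largest number of successive windows in $Z$ whose keys $k_P(w)$ are affinely independent. This number is finite. Since $Z$ is quiet over $c$, the keys of any $n$ successive windows are independent, and those of any $n+1$ are dependent.

Given two successive $n$-tuples of windows, choose a third above both. Every key of the first two lies in the affine span of the keys of the third, so all three spans coincide. Every window in $Z$ belongs to such a tuple.

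Hence every $k_P(w)$ with $w$ in $Z$ is an affine combination of the keys of $n$ successive windows in $J$. Those windows have equal scores. So $s$ is constant on all windows in $Z$, which gives the first alternative.

*Case 2: every $\chi_J$ is nonzero.* Let $j$ be remote with pattern $P$, and suppose its interval has $\chi_J>0$.

For the substitution family, $(j+2R,j+\Lambda]$ contains $K$ positions from the residue class of $P$. Together with $j$, they have successive windows and hence strictly increasing scores.

For the constant family, quietness also fixes the sign of the change in $s$ when a window shifts by one place along a chain in $J$. Adding $2R+1$ such changes shows that this sign is $\chi_J$. So positions $j,j+1,\dots,j+K$ have strictly increasing scores.

In both families, $K$ distinct scores exceed that of $j$. If $\chi_J<0$, go left instead. This proves the claim.

**Computing the layer.** For each head and each pattern $P$ of radius $R$, append to $c$ the coordinates of
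$$\sum_{j:\,o(j)>M_2}\mathbf 1[j\text{ has pattern }P]\;v(h_j).$$
These are at most $D\pi$ sums, and their summands are tame in $(W_j,c)$. Pad with zero sums if necessary. Extend the end data to offset
$$E'=M_2+\pi+2R+\Lambda,$$
and call the resulting extension $c'$. By Lemma B.4, it has margin $E'+Q\le B_{\ell+1}$. Also $E'>R_{\ell+1}$.

For each $P$, fix a *representative* position in its residue class, with offset in $(M_2,M_2+\pi]$. Take it at the left end if $i>E'$, and at the right end otherwise. It is remote from $i$.

Replace all remote tokens of pattern $P$ by one token, whose key is that of the representative and whose value is the sum of their values. By the claim, this leaves the head's output at $i$ unchanged.

The states of the representatives, and of all tokens of offset at most $M_2$, are tame functions of $c'$. The states of tokens within $2R+\Lambda$ of $i$ are tame functions of $c$ and the window of radius $3R+\Lambda$ at $i$. Each merged value is one of the new sums minus the terms from those nearby tokens.

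The new state of $i$ is therefore tame in $c'$ and this larger window. When $o(i)>E'$, all nearby tokens have offset above $M_2$, so the formula does not depend on $i$. Finally, regard $c'$ as having radius $R_{\ell+1}$, which changes neither its value nor its margin. ∎

### B.5 Proof of Theorem 3.2

Use the substitution family with
$$b=\lceil60KL/\delta\rceil,\qquad\nu=3L+2,\qquad Y(u_j,t_j)=2u_j-1.$$
By (2) and Lemma B.2,
$$R_{\ell+1}\le(5+4Kb^2)R_\ell\le b^3R_\ell.$$
Inductively, $R_\ell\le b^{3\ell}$ and $4R_\ell+1\le b^{\nu-1}$ for $\ell\le L$, so the lemma applies throughout. Also $m_L\le DLb^\nu$.

Write $R=R_L$ and
$$B^*=B_L+m_L(4R+\pi_L)=O(DL^2b^{2\nu}).$$
Suppose, for a contradiction, that
$$2B^*+3b^\nu\le\delta N/2.\tag{3}$$
Let $c$ be the summary from Theorem B.5 after $L$ layers.

**Two opposite rankings.** Divide the positions, from the left, into segments of length $b^\nu$. Choose $2n$ consecutive full segments with offsets above $B^*$ that cover all but at most $\delta N/2$ positions. This is possible by (3).

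Let $u$ carry $X_0^nX_1^n$ on these segments, and let $u'$ carry $X_1^nX_0^n$. Let the two words agree elsewhere.

The fraction of letters of $X_a$ equal to $a$ is at least
$$(1-6/b)^\nu\ge1-6\nu/b\ge1-\delta/2.$$
Delete the positions outside the chosen segments, and the letters different from $a$ in each $X_a$. This removes at most $\delta N$ tokens and leaves at least $(1-\delta/2)^2N/2\ge N/3$ copies of each answer. So both words are admissible, with $y^*=+1$ for $u$ and $y^*=-1$ for $u'$.

**The network confuses them.** Fix a chain $t$ and freeze $c$ at $(u,t)$. For a chain $w$ of length $b^\nu$, let $\psi(w)$ be the change in the frozen sums when a segment carrying $w$ is switched from $X_0$ to $X_1$.

The two words share a prefix and a suffix of length $b^{\nu-1}>4R$. Thus every affected window lies within the segment, and $\psi$ is well defined. If $w^1,\dots,w^{2n}$ are the chains on the segments, replacing $u$ by $u'$ changes the frozen sums by
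$$\sum_{l=1}^n\bigl(\psi(w^l)-\psi(w^{n+l})\bigr).\tag{4}$$

Join $w^{n+l}$ to $w^l$ by single-entry changes within $\langle t_{B^*},t_{N+1-B^*}\rangle$. Changing an entry more than $2R$ from every position where $X_0$ and $X_1$ differ leaves $\psi$ unchanged. Any other entry is the centre of a block inside the segment. Changing it alters $\psi$ by the effect of the move in $X_1$ minus its effect in $X_0$.

Hence (4) is a finite sum of effects. By (∗), it can be cancelled in the reservoir at $B_L$. Freezing gives a chain $t'$ with $c(u',t')=c(u,t)$. Token $1$ then has the same output on two inputs with opposite targets, a contradiction.

So (3) fails. Therefore $N=O(DL^2b^{6L+4}/\delta)=O(Db^{6L+6})$, which gives the stated bound. ∎

### B.6 Proof of Theorem 3.3

**Lower bound.** Use the constant family. Let the first coordinate of $y_j$ be $1-1/(2t_j)$. If $d\ge2$, choose a positive second coordinate that makes $\|y_j\|=1$, and set the others to zero. Then $r_j=-\|y_j-y^*\|^2$ for $y^*=(1,0,\dots,0)$, and $G$ is the rank rule (1). So it suffices to treat rank rules on these inputs.

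By (2),
$$R=R_L\le2K3^L,\qquad m=m_L=DL,\qquad B=B_L=O(DKL3^L).$$
Put $T=m(4R+1)$. Suppose, for a contradiction, that $a_p\ne a_{p+1}$ for some $p$ with
$$\min(p,N-p)>B+2T+4R+1.$$
Let $c$ be the summary from Theorem B.5. We use two reservoirs, an outer one at $B$ and an inner one at $B+T$.

Fix a chain $t$. Form $t'$ by inserting an element of $\langle t_{p-2R-1},t_{p-2R}\rangle$ and deleting $t_{p+2R+1}$. The block centred at $p$ in $t$ is now centred at $p+1$ in $t'$. By Lemma B.4, alter the outer reservoir of $t'$ so that the two summaries are equal. The inner reservoirs remain identical.

Choose $x\in\langle t_p,t_{p+1}\rangle$. In both chains, move the entry $t_p$ to $x$. The frozen summands and the blocks are the same, so the two moves have the same effect. Cancel it by the same moves in the inner reservoir, obtaining chains $\hat t$ and $\hat t'$.

All four chains have the same summary, and hence the same output at token $1$. They also have the same last entry $t_N$. Let $\alpha$ denote the first coordinate of the target. Correctness gives
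$$|\alpha(\hat t)-\alpha(t)-\alpha(\hat t')+\alpha(t')|\le4/t_N.$$
The contributions of the inner reservoir cancel, so the left side equals
$$|a_p-a_{p+1}|\Bigl(\frac1{2t_p}-\frac1{2x}\Bigr)\ge\frac{|a_p-a_{p+1}|}{4t_p}.$$
This contradicts $t_p\ll t_N$. Hence $\kappa\le B+2T+4R+1=O(DKL3^L)$.

For item 2, suppose $\min(k,N-k)>B+R$. The windows of tokens $N-k$ and $N-k+1$ have the same type over $c$, and the same map produces their outputs. So both outputs exceed $1/2$ or neither does. Their targets are $0$ and $1$, a contradiction.

**Upper bound.** Put $\xi_j=2^{-r_j/\varepsilon}$. The score $\xi_j(\xi_i-\xi_j)$ is an inner product in dimension two, and it is positive exactly when $j>i$. For those $j$ we have $\xi_j\le\xi_i/2$, where the score increases with $\xi_j$. So one hard head finds token $i+1$, or returns $i$ itself if $i=N$. A symmetric head finds token $i-1$.

For a radius $R$, put $i^+=\min(i+R,N)$ and $i^-=\max(i-R,1)$. We maintain at token $i$ the rewards $r_{i^\pm}$ and the sums of $(1,\omega_j,\omega_jy_j)$ over $(i,i^+]$ and $[i^-,i)$. The first layer establishes this for $R=1$.

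A hard head can match two numbers by using their negative squared difference as its score. One head fetches the state of $p=i^+$ by matching its reward. The stored counts then show whether $i+2R\le N$.

- If so, a second head in the same layer finds the unique $j$ with $r_{j^-}=r_{i^+}$, namely $j=i+2R$. The intervals $(i,p]$, $(p,j]$ and $(j,j^+]$ give the data for radius $3R$.
- Otherwise $p^+=N$, and $(i,p]$ and $(p,N]$ give that data.

The left side is symmetric, so each layer triples $R$.

Once $R\ge\kappa$, each token either knows its rank or knows that the rank lies in $(\kappa,N-\kappa]$, where $a_i$ is constant. One uniform head then averages $Na_iy_i$. Once $R\ge N$, each token knows $\mu_i$, and one uniform head computes $G$. ∎

### B.7 Proof of Theorem 3.4

Suppose $n=\lfloor N/2\rfloor>4DL$. Take a chain
$$g_0\ll\alpha_1\ll\beta_1\ll g_1\ll\dots\ll\alpha_n\ll\beta_n\ll g_n\ll s,$$
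and use the weights $\theta(s)$. Responses lie on the first coordinate axis. Alice holds the tokens $(+1,-1/\alpha_j)$ and Bob holds the tokens $(-1,-1/\beta_j)$. If $N$ is odd, Bob also holds $(-1,-1/g_0)$.

For each head, each party announces its largest score and the sum of the values attaining it. This simulates the network with a transcript $S\in\mathbb U^{4DL}$. If two contexts have the same transcript, then combining Alice's part of one with Bob's part of the other preserves the transcript and every token's output.

Extend $(\alpha_j,\beta_j)$ to an infinite $\ll$-increasing sequence $I_j$ in $\langle g_{j-1},g_j\rangle$. These sequences are mutually indiscernible over $A=\{g_0,\dots,g_n,s\}$. By (F3), some $I_p$ is indiscernible over $A$ and $S$.

For each $l\ge1$, choose an automorphism that fixes $A$ and $S$ and sends $(\alpha_p,\beta_p)$ to entries $2l-1$ and $2l$ of $I_p$. The image context $(\alpha^l,\beta^l)$ has transcript $S$ and the original ranking.

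For $l>l'$, the mixed context $(\alpha^l,\beta^{l'})$ reverses pair $p$. Every pair $j$ stays in $\langle g_{j-1},g_j\rangle$.

We claim that some mixed context has all reward gaps at least $1/s$. Otherwise, colour each $l>l'$ by an index $j$ with $|1/\alpha^l_j-1/\beta^{l'}_j|<1/s$. Ramsey's theorem gives a monochromatic triangle $l_1<l_2<l_3$. Its three inequalities imply
$$|1/\alpha_j^{l_2}-1/\beta_j^{l_2}|<3/s,$$
contrary to $\alpha_j^{l_2}\ll\beta_j^{l_2}\ll s$.

In this mixed context, each reversed pair increases the first coordinate of $G$ by at least $2/N$, by (1). At least one pair is reversed. Yet the outputs remain within $1/s$ of the original value of $G$. This contradicts correctness.

The upper bound is the scheme of [1]. In each layer, one global head selects the best remaining token and another sums $\omega_j(1,y_j)$ over the remaining tokens. Every token adds the corresponding term of $G$, and the selected token marks itself as removed. The last term is zero, so $N-1$ layers suffice. ∎

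### B.8 Proof of Proposition 3.1

Use the queries $(1,e^{-\gamma(r_i+\varepsilon/2)})$, the keys $(-\|y_j\|^2,-e^{\gamma r_j})$ and the values $y_j$. The scores are
$$-\|y_j\|^2-e^{\gamma(r_j-r_i-\varepsilon/2)}.$$
As $\gamma\to\infty$, the second term tends uniformly to $0$ when $r_j\le r_i$, and to $-\infty$ when $r_j\ge r_i+\varepsilon$. The head therefore converges uniformly to $\mu_i$. A second, uniform head averages $N(y_i-\mu_i)$.

In the two-answer task,
$$G=\sum_{j<i}\frac{y_{(i)}-y_{(j)}}{i}.$$
Suppose $y^*=+1$; the other case is symmetric. At least $(1/3-\delta)^2N^2$ pairs of retained tokens contribute at least $2/N$ each.

Every negative term involves a deleted token. A deleted token of rank $j$ contributes at least $-2$ as the upper member of pairs, and at least $-2\ln(N/j)$ as the lower member. Summing over at most $\delta N$ distinct ranks gives
$$G/N\ge2(1/3-\delta)^2-2\delta\bigl(2+\ln(1/\delta)\bigr)\ge0.07,$$
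where the second term is zero for $\delta=0$. ∎
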